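# A Sharp Worst-Case Damping Threshold for Adiabatic Learning of Quantum-Classical Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned forces can replace a quantum solver in adiabatic quantum-classical dynamics only if their errors do not build up. Peng, Liu, Chern and Luo control this build-up by confining the stiffness of each oscillator to a window $[K_-,K_+]$, neglecting off-diagonal response. In this work, we determine which windows suffice when the oscillators are coupled. Suppose that the whole stiffness spectrum stays in a positive window along the exact trajectories, with unit masses and damping $\gamma$, and put $\gamma_c=\sqrt{K_+}-\sqrt{K_-}$. For $\gamma>\gamma_c$, small errors stay small uniformly in the size $n$ and time $T$, provided the response is quasi-local and Lipschitz and the trajectories are bounded. For every window with $\gamma<\gamma_c$, we construct an undriven, finite-range, gapped chain in the same class that amplifies errors by $e^{\Omega(n)}$ in time $T=\Theta(n)$. This happens on a ball of initial conditions of fixed radius, and the exponent is optimal up to a constant factor. Predicting one local variable of the chain to constant accuracy takes $e^{\Omega(n)}$ samples if the samples are ground-state copies, and $\Omega(n)$ if they are exact trajectories. For $\gamma>\gamma_c$, $O(\log n)$ and $O(1)$ samples suffice, respectively. The hard windows include the one used to certify the Holstein benchmark, although we do not show that the Holstein model itself is hard.

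*Introduction.*— In adiabatic quantum-classical dynamics, slow classical variables move under forces set by an instantaneous quantum ground state. Solving for that state at every step is expensive, so the forces are often learned. For gapped local Hamiltonians the static learning problem is well understood: local expectation values can be predicted from a number of samples that grows slowly, or not at all, with the system size [2–5].

Peng, Liu, Chern and Luo [1] carried such guarantees over to dynamics with their provably efficient adiabatic learning (PEAL) algorithm. Its $O(\log n)$ sample bound assumes an Error Bounded Property, meaning that small force errors cause small trajectory errors. They prove this property for a single oscillator whose stiffness stays in a narrow enough window. They then apply the criterion to normal modes and to the diagonal stiffness of the Holstein chain. This leaves open what a stiffness window guarantees in a coupled system, where the normal modes change in time.

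The sufficient condition $\gamma>\sqrt{K_+}-\sqrt{K_-}$ for a time-dependent stiffness matrix is the classical circle criterion [6]. Monmarché showed that it is sharp for contraction in a constant Euclidean metric [7]. These results do not imply that errors grow at weaker damping. An undriven system has to modulate its stiffness with its own motion, and damping drains that motion. Known failures of learned dynamics, in imitation learning [8] and for interatomic potentials [9], have another source: the model is inaccurate away from the training distribution.

In this work, we show that a many-body system can sustain the worst-case modulation by itself, at every damping below the threshold. We build a stable traveling front that pumps its own oscillation, while the potential is strongly convex near every configuration it visits. The front amplifies an exponentially small change in one qubit to a signal of constant size. The resulting lower bounds hold for all learners, and the error growth occurs even for a force model that is exponentially accurate everywhere.

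The construction borrows two ideas. Prescribing a rotating orbit and fitting a potential to it is used in counterexamples for the discrete heavy-ball method [10,11]. Passing motion along a chain is familiar from optimization lower bounds [12] and from fronts in bistable lattices [13].

*Adiabatic Dynamics and Error Amplification.*— Consider $n$ cells of a lattice $\mathbb Z^d$, each with a bounded number of qubits and unit-mass oscillators. We use the Hamiltonians of Ref. [1] with position-dependent couplings,

$$
\hat H=\hat H_q+\sum_{\alpha,i}g_\alpha\hat O_{\alpha,i}G_{\alpha,i}(Q)+\tfrac12|P|^2+V_{cl}(Q). \tag{1}
$$

The terms have finite range, the operators and $\nabla G_{\alpha,i}$ are bounded, and the quantum part is gapped for all $Q$. Let $V(Q)$ be $V_{cl}(Q)$ plus the ground-state energy. By the Hellmann–Feynman theorem, the equation of motion is

$$
\ddot Q+\gamma\dot Q=-\nabla V(Q),\qquad P=\dot Q,\qquad \gamma>0. \tag{2}
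$$

The *stiffness matrix* is $K=\nabla^2V$. Its diagonal entries are the error stiffnesses of Ref. [1].

**Definition 1 (Window).** Let $0<K_-\le K_+$. A trajectory *stays in the window* if the spectrum of $K(Q(t))$ lies in $[K_-,K_+]$ for $0\le t\le T$. We write $\gamma_c=\sqrt{K_+}-\sqrt{K_-}$.

A learned model adds a force error $F(t)$ to Eq. (2). Let $q(t),p(t)$ be the resulting position and momentum errors, starting from zero.

**Definition 2 (Amplification).** The amplification of a trajectory is the infimum of the $A\ge1$ with the following property. Every force error with $f=\sup_t\|F(t)\|_\infty\le1/A$ gives $\|q(t)\|_\infty,\|p(t)\|_\infty\le Af$ on $[0,T]$.

A bound on $A$ independent of $n$ and $T$ is the small-error form of the Error Bounded Property, with the uniformity that PEAL's scaling requires.

Our upper bounds assume that the system is *regular*: $K$ is quasi-local and Lipschitz, and the trajectories are bounded. The precise conditions and all proofs are in the Supplemental Material.

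*(i) Arbitrary damping.* Dissipation limits how long the stiffness can keep changing.

**Proposition 1.** In a regular system, a trajectory that stays in any positive window has $A\le Ce^{C\min(n,T)}$.

For uncoupled oscillators, apply this with $n=1$ to each one. Every positive window then gives a uniform bound for small errors, without the inequality required in Ref. [1]. A threshold can therefore appear only as $n$ grows.

*(ii) Strong damping.* Combining the circle criterion with locality gives a bound at every site.

**Proposition 2.** In a regular system with $\gamma>\gamma_c$, a trajectory that stays in the window has $A\le C$, independently of $n$ and $T$.

*(iii) Weak damping.* Our main result shows that both propositions are sharp.

**Theorem 1 (Exponential amplification inside the window (Informal)).** For every window with $\gamma<\gamma_c$, there is a regular one-dimensional chain with one qubit and six oscillators per cell, three-cell interactions, product ground states, and gap at least 1, that has the following property. For a time $T=\Theta(n)$, every trajectory from a certain sup-norm ball stays in the window and has $A\ge e^{\Omega(n)}$. The radius of the ball does not depend on $n$.

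The mechanism starts from the fact that the velocity $\dot Q$ obeys the same linear equation as an infinitesimal error. A circularly polarized solution of that equation survives damping if the stiffness has an anisotropy that rotates with it. The required anisotropy fits strictly inside the window when $\gamma<\gamma_c$.

We shape the potential as a helical valley, so that descending it rotates the anisotropy. The valley continues from each cell into the next, which supplies fresh energy. A second pair of oscillators is pumped slightly harder, and its amplitude is multiplied by a constant factor in each cell. An initial stretch of the chain acts as a delay, during which perturbations of the initial condition die out.

*Lower Bounds for Adiabatic Learning.*— A learner receives data about an unknown $\hat H_q$, followed by a new initial condition from a distribution $\mathcal D_{\rm init}$. It must predict one specified coordinate or momentum at time $T$, to a small constant accuracy, with probability at least $2/3$. All trajectories from $\mathcal D_{\rm init}$ are promised to stay in the window. We consider three kinds of data.

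- (A) Copies of the ground state at adaptively chosen configurations, with arbitrary joint measurements and fixed couplings $g$.
- (B) Complete exact trajectories drawn from $\mathcal D_{\rm init}$, with exact ground states at all times. These contain the training data of PEAL.
- (C) The same as (B), but $\hat H_q$ also depends on the sampled parameter $g$ through an unknown function with $k\ge1$ bounded derivatives. This transfer-learning setting extends Eq. (1), within the smooth families of Ref. [3].

**Theorem 2 (Sample complexity threshold (Informal)).** For regular systems whose forces are Lipschitz in $g$, the worst-case number of samples obeys the following bounds.

| Data | Sufficient for $\gamma>\gamma_c$, any $T$ | Necessary for $\gamma<\gamma_c$, at $T=\Theta(n)$ |
|---|---|---|
| (A) | $O(\log n)$ | $e^{\Omega(n)}$ |
| (B) | $O(1)$ | $\Omega(n)$ |
| (C) | $O(1)$ | $e^{\Omega(n/k)}$ |

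The lower bounds allow unlimited computation, and the learner need not output a force field. In case (A), the hard chain is translation invariant apart from its ends, and only one sign in $\hat H_q$ is unknown. The upper bounds follow from Proposition 2 by standard locality arguments.

*The Holstein Benchmark.*— Ref. [1] uses $\gamma=0.1$ and measures a diagonal stiffness in $[0.5011,\,0.7104]$. This window passes its single-oscillator test, which reads $1.418<1.501$. However,

$$
\gamma_c=\sqrt{0.7104}-\sqrt{0.5011}\approx0.135>\gamma .
$$

Theorem 1 therefore gives a hard chain in which every diagonal entry and every instantaneous normal-mode stiffness passes that test. All off-diagonal entries can also be made smaller than any fixed tolerance (Sec. IV).

This does not contradict the single-oscillator theorem of Ref. [1], or its learning theorem, which assumes the Error Bounded Property. It shows that the test cannot certify that property uniformly for coupled systems.

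The Holstein chain itself lies outside the range of Proposition 2. At fixed filling, a uniform shift of $Q$ leaves the densities unchanged, so $K$ has the eigenvalue 1. Any positive window containing its spectrum thus has $\gamma_c\ge1-\sqrt{0.5011}>0.29$. A guarantee for that model needs more information than a stiffness window.

*Conclusion.*— Among regular systems, a stiffness window guarantees sample-efficient adiabatic learning when $\gamma>\gamma_c$ and fails to do so when $\gamma<\gamma_c$. Below the threshold, the worst amplification with at most $n$ cells and time at most $T$ is $e^{\Theta(\min(n,T))}$. We do not settle the case $\gamma=\gamma_c$. Our chain uses an engineered anharmonic potential, and it remains open whether harmonic phonons with linear coupling can behave in the same way.

---

# Supplemental Material

Positive constants $c,C$ may change from line to line and never depend on $n$ or $T$. We identify $\mathbb C$ with $\mathbb R^2$, and a dot denotes the real inner product.

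## I. Proof of Propositions 1 and 2

Let $i,j$ label oscillators, and let $|i-j|$ be the distance between their cells. A system is *regular* if there is a constant $C_0\ge1$ such that, for all $i,Q,Q'$,

$$
\sum_j(1+|i-j|)^{d+1}|K_{ij}(Q)|\le C_0,\qquad
\sum_j|K_{ij}(Q)-K_{ij}(Q')|\le C_0\|Q-Q'\|_\infty. \tag{S1}
$$

We also require $\|\nabla V(0)\|_\infty\le C_0$, and $\|Q\|_\infty,\|P\|_\infty\le C_0$ along the exact trajectories considered.

**Reduction to the linear equation.** Let $\Gamma(t,t')$ be the propagator of

$$
\dot q=p,\qquad\dot p=-K(Q(t))q-\gamma p, \tag{S2}
$$

and put $A_0=1+\sup_{t\le T}\int_0^t\|\Gamma(t,t')\|_{\infty\to\infty}dt'$. By (S1), the true error obeys (S2) with an added force of sup norm at most $f+C_0\|q\|_\infty^2$.

Suppose $0<f<1/(4C_0A_0^2)$. As long as the error is at most $2A_0f$, Duhamel's formula bounds it by $A_0(f+4C_0A_0^2f^2)<2A_0f$. It therefore never reaches $2A_0f$. Hence $A\le4C_0A_0^2$, and it suffices to bound $A_0$.

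**Proof of Proposition 1.** Grönwall's inequality gives $A_0\le Ce^{CT}$.

For the bound in $n$, put $L=|p|^2+q\cdot Kq+2c_1q\cdot p$. For small $c_1>0$ this form is equivalent to $|q|^2+|p|^2$, and almost everywhere

$$
\dot L=-2\gamma|p|^2+2c_1\big(|p|^2-\gamma q\cdot p-q\cdot Kq\big)+q\cdot\dot Kq\le(-2c+C\|\dot K\|)L .
$$

By (S1) and the symmetry of $K$, we have $\|\dot K\|\le C_0|P|$. Thus $\dot L\le(-c+C|P|^2)L$.

The integral $\gamma\int_0^T|P|^2dt$ equals the energy lost, which is at most $Cn$ by regularity. It follows that $\|\Gamma(t,t')\|_{\infty\to\infty}\le C\sqrt n\,e^{Cn-c(t-t')/2}$, so $A_0\le Ce^{Cn}$. ∎

**Proof of Proposition 2.** Choose $\Omega$ slightly below $\sqrt{K_-}+\gamma/2$. Since $\gamma>\gamma_c$,

$$
(\Omega-\gamma/2)^2<K_-\le K_+<(\Omega+\gamma/2)^2 .
$$

Hence $\|K-\gamma^2/4-\Omega^2\|\le(\gamma-4c)\Omega$ for some $c>0$. Put $\tilde p=p+\gamma q/2$ and $L=|\tilde p|^2+\Omega^2|q|^2$. Along (S2),

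$$
\dot L=-\gamma L-2\tilde p\cdot(K-\gamma^2/4-\Omega^2)q\le-4cL .
$$

This is the circle-criterion estimate [6,7].

To localize it, fix $i$ and let $W$ be diagonal with $W_j=(1+s|i-j|)^{-d-1}$, where $0<s\le1$. Then $|W_j/W_l-1|\le s(1+|j-l|)^{d+1}$, and the Schur test gives $\|WKW^{-1}-K\|\le C_0s$.

For a small constant $s$, the form $L$ evaluated at $(Wq,Wp)$ therefore obeys $\dot L\le-2cL$. Since $W_i=1$ and $\sum_jW_j^2\le C$,

$$
\|\Gamma(t,t')\|_{\infty\to\infty}\le Ce^{-c(t-t')}. \tag{S3}
$$

Thus $A_0\le C$. ∎

## II. A self-pumped front

In Secs. II–IV we assume $0<\gamma<\gamma_c$. Define

$$
\kappa=\frac{K_++K_-}{2},\quad\Delta=\frac{K_+-K_-}{2},\quad\omega^2=\kappa-\frac{\gamma^2}{2},\quad D(s)=s^2+\gamma s+\kappa,
$$

and put $\nu=D(i\omega)=\gamma^2/2+i\gamma\omega$. The assumption $\gamma<\gamma_c$ says that $\omega^2>\sqrt{K_+K_-}$. Therefore

$$
|\nu|^2=\kappa^2-\omega^4<\kappa^2-K_+K_-=\Delta^2 . \tag{S4}
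$$

Fix $\lambda>1$ with $\lambda|\nu|<\Delta$. We call an oscillator *free* if its displacement is annihilated by $D(\partial_t)$. Since $\kappa>\gamma^2/4$, free oscillators decay as $e^{-\gamma t/2}$.

Each cell has front variables $X_j=(x_j,u_j)\in\mathbb R\times\mathbb C$, a signal $y_j\in\mathbb C$, and a switch $r_j\in\mathbb R$.

### The orbit

Let $\tau$ be a large multiple of $2\pi/\omega$. Choose two smooth functions:

- $\vartheta$, equal to $0$ on $(-\infty,1/3]$ and to $\pi/2$ on $[2/3,\infty)$;
- $\phi$, equal to $0$ on $(-\infty,-3/4]$ and to $1$ on $[3/4,\infty)$, with $\phi'>0$ in between.

Let $e_k$ be the unit vector of cell $k$. For $k\tau\le t\le(k+1)\tau$, set

$$
a(t)=\cos\vartheta(t/\tau-k)\,e_k+\sin\vartheta(t/\tau-k)\,e_{k+1}.
$$

We prescribe the orbit

$$
X_j^*(t)=\Big(\phi(t/\tau-j),\ \frac{a_j(t)e^{i\omega t}}{i\omega}\Big). \tag{S5}
$$

It is invariant under $(t,j)\mapsto(t+\tau,j+1)$. Call cell $j$ *active* when $|t/\tau-j|<3/4$. The cell rests at $(0,0)$ before that period and at $(1,0)$ after it. At most two cells are active at once, and only cell $k$ is active when $|t/\tau-k|\le1/4$.

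### The stiffness along the orbit

The velocity is $v=\dot X^*=(0,ae^{i\omega t})+O(1/\tau)$. Differentiating (S5) further gives

$$
D(\partial_t)v=(0,\nu ae^{i\omega t})+O(1/\tau).
$$

Define an operator that vanishes on the $x$ variables and acts on complex vectors by

$$
S_0(t)u=-\nu e^{2i\omega t}\,a\sum_ja_j\bar u_j .
$$

As a real operator, $S_0$ is symmetric and has norm $|\nu|$. The residual $\varepsilon=-D(\partial_t)v-S_0v$ is $O(1/\tau)$. We remove it by setting

$$
S=S_0+\frac{\varepsilon v^{\mathsf T}+v\varepsilon^{\mathsf T}}{|v|^2}-\frac{(\varepsilon\cdot v)\,vv^{\mathsf T}}{|v|^4}.
$$

Then $S$ is smooth, symmetric, and supported on the active cells. Since $|v|=1+O(1/\tau)$,

$$
\ddot v+\gamma\dot v+(\kappa+S)v=0,\qquad S=S_0+O(1/\tau). \tag{S6}
$$

By (S4), $\sup_t\|S\|<\Delta$ for large $\tau$.

### A time-independent local potential

Let $E=\gamma\int_0^\tau|v|^2dt$, the energy dissipated per cell. Put $U(x,u)=U_1(x)+\kappa|u|^2/2$. Here $U_1$ is smooth, equals $\kappa x^2/2$ for $x\le1/4$, and equals $\kappa(x-1)^2/2-E$ for $x\ge3/4$.

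With derivatives of $U$ taken cell by cell, define

$$
B_1=-\dot v-\gamma v-\nabla U(X^*),\qquad B_2=\kappa+S-\nabla^2U(X^*),\qquad B_0(t)=\int_0^tB_1\cdot v\,dt'.
$$

Both $B_1$ and $B_2$ are supported on the active cells, and (S6) gives $\dot B_1=B_2v$. Over one period, $|v|$ returns to its initial value and $\sum_jU(X_j^*)$ changes by $-E$. Hence $B_0(\tau)=-E+E=0$, and $B_0$ is periodic.

The polynomial

$$
\Pi_t(X)=B_0+B_1\cdot(X-X^*)+\tfrac12(X-X^*)\cdot B_2(X-X^*)
$$

involves only the cells active at time $t$. The identities $\dot B_0=B_1\cdot v$ and $\dot B_1=B_2v$ give

$$
\partial_t\Pi_t(X)=\tfrac12(X-X^*)\cdot\dot B_2(X-X^*). \tag{S7}
$$

We now eliminate the explicit time by reading it from $x_j$. Choose the following smooth functions.

- *Clock.* Take $h:\mathbb R\to[-0.7,0.7]$ with $h(\phi(s))=s$ for $|s|\le0.6$. Put $s_j=\tau(j+h(x_j))$.
- *Partition.* Take $\chi:\mathbb R\to[0,1]$, equal to $0$ below $\phi(-0.55)$ and to $1$ above $\phi(-0.45)$. Put $\chi_j=\chi(x_j)(1-\chi(x_{j+1}))$.
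- *Switch.* Take $U_2(r)$ equal to $\kappa(r-l)^2/2$ near each $l\in\{0,1,2\}$ and quadratic for large $|r|$. Take compactly supported $\alpha,\beta$ that are constant near these three points, with values $\alpha=0,1,1$ and $\beta=0,0,1$.

On the cells $0,\dots,n$, define

$$
V_0=\sum_{j=0}^n\Big[U(X_j)+\frac\kappa2|y_j|^2+U_2(r_j)+\chi_j\Big(\Pi_{s_j}(X)+\frac\lambda2\alpha(r_j)\,y\cdot S_0(s_j)y\Big)\Big]. \tag{S8}
$$

The boundary variables $(x,u,y)$ are frozen at $(1,0,0)$ in cell $-1$ and at $(0,0,0)$ in cell $n+1$.

The term containing $\chi_j$ involves only cells $j-1,j,j+1$. We multiply it by a smooth cutoff in their $X,y$ variables, equal to 1 on a large ball. This changes nothing near the orbit. The summands are then translates of one smooth function with bounded second and third derivatives.

**Lemma 1.** For any switch values $r_j\in\{0,1,2\}$, the curve $(X^*(t),0,r)$ solves Eq. (2) with potential $V_0$ for $-\tau/5\le t\le n\tau+\tau/5$. Its stiffness spectrum lies in a fixed compact subinterval of $(K_-,K_+)$.

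Moreover, the following holds in a sup-norm neighborhood of the curve whose radius is independent of $n$. The switches are free. For $k-1/5\le t/\tau\le k+6/5$, all cells other than $k,k+1$ are free and decoupled. For $|t/\tau-k|\le1/5$, so are all cells other than $k$.

**Proof.** Near $X^*(t)$, at most one of the functions $\chi(x_j)$ is nonconstant. Those to its left equal 1 and those to its right equal 0. Thus $\sum_j\chi_j=1$ there, and $\chi_j$ vanishes unless $|t/\tau-j|\le0.55$.

For the remaining $j$ we have $s_j-t=O(|X-X^*(t)|)$. Integrating (S7) from $t$ to $s_j$ gives

$$
\sum_j\chi_j\Pi_{s_j}(X)=\Pi_t(X)+O(|X-X^*(t)|^3).
$$

On the curve, the $X$-gradient of $V_0$ is therefore $\nabla U+B_1=-\dot v-\gamma v$, and the other gradients vanish. This is the equation of motion. The Hessian in $(X,y,r)$ is

$$
(\kappa+S)\oplus(\kappa+\lambda\bar\alpha S_0)\oplus\kappa,\qquad\bar\alpha=\sum_j\chi_j\alpha(r_j)\in[0,1].
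$$

Both $\sup_t\|S\|$ and $\lambda|\nu|$ are less than $\Delta$, which proves the claim about the spectrum.

Finally, $\Pi_s$ and $S_0(s)$ involve only cells active at time $s$, and each relevant $s_j$ is close to $t$. Near the rest positions, $\chi,\alpha,\beta$ are constant and $U,U_2$ are harmonic with stiffness $\kappa$. This proves the decoupling. The radius is uniform because only finitely many local switch patterns occur and the construction is periodic. ∎

## III. Stability of the front and gain of the signal

Linearize the motion of cells 0 and 1 around the orbit on $[0,\tau]$, with $\alpha=1$ in both. Leave cell 1 unperturbed at time 0. The map from the phase-space perturbation of cell 0 at time 0 to that of cell 1 at time $\tau$ splits into a front block $M_X$ and a signal block $M_y$.

**Lemma 2.** For large $\tau$, the matrix $M_X$ has the simple eigenvalue 1, and $M_y$ has a simple real eigenvalue $\mu>1$. All their other eigenvalues have modulus less than $1/2$.

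**Proof.** Let $a^\perp=-\sin\vartheta\,e_0+\cos\vartheta\,e_1$. Write the perturbation of $u$, or of $y$, as $e^{i\omega t}\xi a+\xi^\perp a^\perp$. Expand the perturbation of $x$ in the frame $a,a^\perp$ as well.

The first two derivatives of the frame are $O(1/\tau)$. By (S6), each block is therefore an $O(1/\tau)$ perturbation of a constant-coefficient system that does not depend on $\tau$. In that system all components are free except $\xi$, which obeys

$$
D(\partial_t+i\omega)\xi=\lambda'\nu\bar\xi .
$$

Here $\lambda'=1$ for the front and $\lambda'=\lambda$ for the signal.

The exponents $s$ solve $D(s+i\omega)D(s-i\omega)=\lambda'^2|\nu|^2$. With $z=s+\gamma/2$, this reads

$$
(z^2+\gamma^2/4)^2+4\omega^2z^2=\lambda'^2|\nu|^2 .
$$

Since $|\nu|>\gamma^2/4$, one root $z^2$ is positive and the other is negative. The positive root equals $\gamma^2/4$ at $\lambda'=1$ and increases with $\lambda'$. So there is one simple leading exponent $\Lambda$, equal to zero for the front and positive for the signal. All other exponents have real part at most $-\gamma/2$.

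Split the state into its coordinate $\zeta^+\in\mathbb R$ along the leading eigenvector and the complementary spectral part $\zeta^-$. Give $\zeta^-$ an inner-product norm in which the constant system contracts at rate $\gamma/4$ and the $a^\perp$ components are orthogonal to the rest. With $\|\zeta\|=\max(|\zeta^+|,|\zeta^-|)$, the full linear system obeys

$$
|\dot\zeta^+-\Lambda\zeta^+|\le\frac C\tau\|\zeta\|,\qquad\frac d{dt}|\zeta^-|\le-\frac\gamma4|\zeta^-|+\frac C\tau\|\zeta\|,
$$

where $C$ is independent of $\tau$. For large $\tau$, the cone $|\zeta^-|\le|\zeta^+|$ is forward invariant. Outside it, $\|\zeta\|$ decays at rate at least $\gamma/8$.

The $a$ components describe cell 0 at time 0 and cell 1 at time $\tau$. They do so in identical coordinates, because $e^{i\omega\tau}=1$ and the frame is stationary at both times. Thus each $M\in\{M_X,M_y\}$ is the evolution followed by deletion of the $a^\perp$ components. Deletion preserves $\zeta^+$ and does not increase $|\zeta^-|$. Consequently, if $M^l\zeta$ lies outside the cone, then so did every earlier state, and

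$$
\|M^l\zeta\|\le e^{-\gamma\tau l/8}\|\zeta\|. \tag{S9}
$$

Take $\tau$ large enough that $e^{-\gamma\tau/8}<1/3$. Let $\mathcal L$ be the real spectral subspace of $M$ for eigenvalues of modulus at least $1/2$. On $\mathcal L$ we have $\|M^l\zeta\|\ge c\,3^{-l}\|\zeta\|$.

If $\dim\mathcal L\ge2$, then $\mathcal L=M^l\mathcal L$ contains a nonzero vector with $\zeta^+=0$. That vector lies outside the cone, which contradicts (S9) for large $l$. So $\dim\mathcal L\le1$.

For the front, the solution $v$ of (S6) gives the eigenvalue 1. For the signal, start with $\zeta^+>0$ and $\zeta^-=0$. The state stays in the cone, and for large $\tau$ the coordinate $\zeta^+$ stays positive and grows at rate at least $\Lambda/2$. The one large eigenvalue is therefore real and greater than 1. ∎

From now on $\tau$ is fixed, and constants may depend on it. Let $\zeta_u$ and $\ell$ be right and left eigenvectors of $M_y$ for $\mu$, normalized by $\ell(\zeta_u)=1$. Extend both by zero on the front block.

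## IV. Proof of Theorem 1

### The quantum subsystem

Put one qubit in each cell, take $|\theta_j|\le1/2$, and set

$$
\hat H=-\sum_j(1+\theta_j)\sigma_j^z-\sum_jG_j\sigma_j^x+\tfrac12|P|^2+V_0+\sum_j\sqrt{1+G_j^2}, \tag{S10}
$$

$$
G_j=\beta(r_j)\,\psi(x_j)\,(1+y_*\cdot y_j).
$$

Here $G_j$ is smoothly cut off at large $|y_j|$. The vector $y_*\in\mathbb C$ and the smooth bump $\psi$, compactly supported in $\phi((0,1/8))$, are chosen below.

This Hamiltonian has the form (1), and the parameters $\theta_j$ enter only through $\hat H_q$. Its ground state is a product state, and its gap is at least 1 for all $Q$. The adiabatic potential is

$$
V=V_0+\sum_j\Big[\sqrt{1+G_j^2}-\sqrt{(1+\theta_j)^2+G_j^2}\Big].
$$

Each bracket is $O(|\theta_j|)$ together with its derivatives, and is constant where $G_j$ vanishes. In particular, (S1) holds. On the orbit, a cell with $r_j=2$ feels the signal force

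$$
-\theta_j\,\psi^2(1+\psi^2)^{-3/2}\,y_*+O(\theta_j^2). \tag{S11}
$$

We choose $y_*$ and $\psi$ so that this force excites the growing mode. In the linear problem of Sec. III, a force $F(t)$ on $y_0$ during $(0,\tau/8)$ changes the final value of $\ell$ by $\int\Psi(t)\cdot F(t)\,dt$. Here $\Psi$ is the momentum component, in cell 0, of the adjoint solution. The position component is $\gamma\Psi-\dot\Psi$.

If $\Psi$ vanished throughout the interval, both components would vanish at time 0, giving $\ell M_y=0$. This is impossible since $\ell M_y=\mu\ell$. So we take $y_*=\Psi(t_*)\ne0$ for some $t_*\in(0,\tau/8)$. We take $\psi\not\equiv0$ supported at clock values where $\Psi\cdot y_*>0$. Then (S11) has a nonzero first-order effect on $\ell$.

### Formal statement

**Theorem 3 (Exponential amplification inside the window).** Let $0<K_-<K_+$ and $0<\gamma<\gamma_c$. There are constants $c_0,\delta,\delta_0>0$ such that the following holds for all large $n$.

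Put $T=n\tau$ and $m=\lfloor c_0n\rfloor$, and let $n-2m<J\le n-m$. Set $r_j=0$ for $j<n-2m$, set $r_J=2$, and set the other switches to 1. Let $\mathcal B_J$ be the sup-norm ball of radius $\delta$ in phase space around the time-zero state of the orbit with these switches. Suppose that

$$
\theta_J=b\,\delta\mu^{J-n},\qquad b=\pm1 .
$$

Then every exact trajectory of (S10) from $\mathcal B_J$ has these properties.

(a) It is uniformly bounded, stays in the window, and has $G_j=0$ for all $j\ne J$ on $[0,T]$.

(b) It satisfies $b\,Y(T)\ge\delta_0$, where $Y$ is, up to a fixed sign, a fixed real component of $(y_n,\dot y_n)$.

(c) It has amplification $A\ge c\mu^m$.

**Proof.** We first choose $c_0$, then a small $\delta$, and then a large $n$. The estimates are proved by induction along the chain. At each step they keep the trajectory in the neighborhood of Lemma 1, which justifies the next step.

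*Step 1: Return map.* Let $t_k$ be the time near $k\tau$ at which $x_k=\phi(0)$. The orbit crosses this section transversally, since $\phi'(0)>0$. Let $\zeta_k$ be the deviation of the $(X,y)$ phase-space state of cell $k$ from the orbit's point on the section. Running briefly backward if necessary, we have $t_0,\zeta_0=O(\delta)$.

Let $w_k$ be the deviation of cell $k+1$ from rest at time $t_k$. That cell has been free until then, so

$$
|w_k|\le C\delta e^{-\gamma t_k/2}\le C\delta\,2^{-k}.
$$

Between $t_k$ and $t_{k+1}$, only cells $k$ and $k+1$ interact. The switches stay near their wells, so only qubit $J$ exerts a force, and it does so only in step $k=J$. There are finitely many types of step. Smooth dependence on initial data and the implicit function theorem therefore give, uniformly in $k$,

$$
\zeta_{k+1}=\mathcal M_k\zeta_k+\mathbf 1_{k=J}\,\theta_J\zeta_*+O\big(|\zeta_k|^2+|w_k|+\mathbf 1_{k=J}\,\theta_J^2\big), \tag{S12}
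$$

$$
t_{k+1}-t_k=\tau+O\big(|\zeta_k|+|w_k|+\mathbf 1_{k=J}|\theta_J|\big). \tag{S13}
$$

The fixed vector $\zeta_*$ has $\ell(\zeta_*)\ne0$, by the choice of $y_*$ and $\psi$. A shift in return time does not affect the signal at first order, because $y=0$ on the orbit.

The matrix $\mathcal M_k$ is block diagonal. Its front block is the map induced by $M_X$ modulo the flow direction. By Lemma 2, this block has spectral radius below $1/2$.

Put $k_0=n-2m$. The signal block is zero for $k<k_0-1$, is a fixed matrix for $k=k_0-1$, and equals $M_y$ for $k\ge k_0$. Write $\mathcal M$ for $\mathcal M_k$ in the last range. Then $\|\mathcal M^l\|\le C\mu^l$.

*Step 2: Delay.* For $k<k_0-1$, use a norm in which $\|\mathcal M_k\|\le1/2$. For small $\delta$, (S12) gives $|\zeta_{k+1}|\le0.6|\zeta_k|+C\delta2^{-k}$. Including the one transitional step,

$$
|\zeta_k|\le C\delta(2/3)^k\qquad(k\le k_0).
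$$

Choose $c_0<1/4$ with $(2/3)^{1-2c_0}\mu^{2c_0}<1$. Then $\eta_n=(2/3)^{k_0}\mu^{2m}$ tends to zero. We take $n$ large enough that $\eta_n\le\delta^2$ and $\mu^{-m}\le\delta$.

*Step 3: Amplification.* For $k_0\le k\le n$, iterating (S12) gives

$$
\zeta_k=\mathbf 1_{k>J}\,\theta_J\mathcal M^{k-1-J}\zeta_*+R_k,\qquad
|R_k|\le C\mu^{k-n}\Big(\eta_n+\delta^2+\sum_{l=k_0}^{k-1}\mu^{n-l}|\zeta_l|^2\Big).
$$

The term $\eta_n$ accounts for $\zeta_{k_0}$ and all the inputs $w_l$.

The main term has norm at most $C_1\delta\mu^{k-n}$ for a constant $C_1$. Suppose $|\zeta_l|\le2C_1\delta\mu^{l-n}$ for $k_0\le l<k$. The sum is then bounded by a geometric series of size $O(\delta^2)$, so $|R_k|\le C\delta^2\mu^{k-n}$. For small $\delta$, this closes the induction.

At $k=n$, the stable components of the main term are $O(\delta\mu^{-m})$. Hence

$$
\zeta_n=b\,\delta\,\mu^{-1}\ell(\zeta_*)\,\zeta_u+O(\delta^2). \tag{S14}
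$$

*Step 4: Conclusions.* During each step, the two interacting cells stay within $O(\delta)$ of the orbit. The free cells ahead of the front start within $\delta$ of rest. Those behind it are released within $O(\delta)$ of rest. All free oscillators therefore stay within $O(\delta)$ of rest.

By (S1) and the bound on the quantum correction, $K$ differs from a stiffness matrix of Lemma 1 by $O(\delta)$ in operator norm. This proves (a).

Summing (S13) gives $t_n=T+O(\delta)$. Between $t_n$ and $T$, the signal $y_n$ obeys a homogeneous linear equation with bounded coefficients. Its state thus changes by $O(\delta^2)$. Choose $Y$ to be a component on which $\ell(\zeta_*)\zeta_u$ is nonzero, with the sign that makes it positive. Then (S14) gives (b) with $\delta_0=c\delta$.

For (c), use as a force model the exact expectations of the chain with the opposite sign $b$. Since

$$
\langle\sigma_J^x\rangle=\frac{G_J}{\sqrt{(1+\theta_J)^2+G_J^2}},
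$$

its observable and force errors are at most $C\mu^{-m}$ at every configuration. The model trajectory is an exact trajectory of the other chain. By (b), its error at time $T$ is at least $2\delta_0$. Definition 2 now gives $A\ge c\mu^m$. ∎

**Remark (Small off-diagonal entries).** Replace each oscillator by $N_1$ oscillators. Let the Hamiltonian depend on their sum divided by $\sqrt{N_1}$, and make the orthogonal combinations free. Every entry of $K-\kappa I$ then has modulus at most $\Delta/N_1$ along the trajectories. The free combinations have decayed exponentially by time $T$, so Theorem 3 persists with constants depending on $N_1$. An entrywise nearly constant, nearly diagonal stiffness therefore does not prevent amplification.

## V. Proof of Theorem 2

**Theorem 4 (Lower bounds).** Take the setting of Theorem 3, and let the learner know everything except the parameters $\theta_j$. For each of (A), (B) and (C), there are a family of chains (S10) and a distribution $\mathcal D_{\rm init}$ whose trajectories all stay in the window, with the following property. Any learner that predicts $Y(T)$ with error less than $\delta_0$ and probability at least $2/3$, for every member of the family, needs respectively

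$$
N\ge c\mu^m/n,\qquad N\ge m/3,\qquad N\ge\lfloor\mu^{m/k}\rfloor/3
$$

samples.

**Proof.** By Theorem 3(b), a successful prediction reveals the sign of $\theta_J$.

(A) Fix $J=n-m$ and take $\mathcal D_{\rm init}$ uniform on $\mathcal B_J$. Compare the two chains with $\theta_j=b\delta\mu^{-m}$ for all $j$. At every $Q$, their product ground states have trace distance at most $Cn\mu^{-m}$.

Replace the answers to the learner's queries one at a time. By contractivity of trace distance, each replacement changes the output distribution by at most this amount. This remains true with adaptive queries and quantum memory. Success on both chains requires total variation distance at least $1/3$, so $CNn\mu^{-m}\ge1/3$.

(B) Give each of the $m$ allowed positions $j$ an independent uniform sign $b_j$. Set $\theta_j=b_j\delta\mu^{j-n}$ there and $\theta_j=0$ elsewhere. Let $\mathcal D_{\rm init}$ choose $J$ uniformly and then a uniform point of $\mathcal B_J$.

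By Theorem 3(a), every qubit other than $J$ remains in the $+1$ eigenstate of $\sigma^z$ and exerts no force. The complete record of a trajectory therefore depends on the signs only through $b_J$.

The test value of $J$ occurs in the training set with probability at most $N/m$. If it does not occur, $b_J$ is independent of everything the learner sees. The average success probability is thus at most $1/2+N/(2m)$, which forces $N\ge m/3$.

(C) Fix $J=n-m$, and put $L=\lfloor\mu^{m/k}\rfloor$ and $g_l=1+(l-\tfrac12)/L$. Take a smooth bump $0\le\varphi\le1$ supported in $(-1/2,1/2)$ with $\varphi(0)=1$. For independent uniform signs $b_l$, set

$$
\theta_J(g)=\delta\mu^{-m}\sum_{l=1}^Lb_l\,\varphi\big(L(g-g_l)\big),
$$

and let the other $\theta_j$ vanish. The first $k$ derivatives are bounded independently of $n$, because $\mu^{-m}L^k\le1$.

Draw $g$ uniformly from $\{g_l\}$ and the initial condition uniformly from $\mathcal B_J$. A trajectory at $g_l$ reveals only $b_l$. The argument for (B) gives $N\ge L/3$. ∎

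**Proposition 3 (Upper bounds).** Consider regular systems with $\gamma>\gamma_c$, and suppose that all trajectories from $\mathcal D_{\rm init}$ stay in the window. Let $g$ range over a bounded set of fixed dimension. Assume that $\nabla V$ is uniformly Lipschitz in $g$, in sup norm, on the box $\|Q\|_\infty\le C_0+1$. At any fixed accuracy and confidence, the state of a given cell on $[0,T]$ can be predicted from $O(\log n)$ samples in (A), and from $O(1)$ samples in (B) and (C). Neither bound depends on $T$.

**Proof.** For (A), we use the local discretization idea of Refs. [3,4]. Fix a small $f>0$. By (S1), on the box each force component is determined to within $f$ by the coordinates within a distance $R$, rounded to a grid. Neither $R$ nor the grid depends on $n$. Every such local pattern occurs in one of a bounded number of $(2R+1)$-periodic grid configurations.

Each force component is a known function plus the expectation of a known bounded local observable. These observables can be divided into a bounded number of groups with disjoint supports. By Hoeffding's inequality and a union bound, $O(\log n)$ copies estimate all forces at all the periodic configurations to within $f$.

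Multilinear interpolation of the local tables gives a Lipschitz model with error $O(f)$ throughout the box. For small $f$, Proposition 2 keeps the model trajectory inside the box and within $O(f)$ of the exact one.

For (B) and (C), let $\epsilon$ be the accuracy. The pair $(P,\dot P)$ solves (S2), so by (S3) it is $O(e^{-ct})$ in sup norm. After a time $T_0=O(\log(1/\epsilon))$, every coordinate and momentum moves by at most $\epsilon/3$.

Let $i$ be the given cell, and use the weighted norm $\sup_j(|Q_j|+|P_j|)/(1+|i-j|)$. By (S1), the vector field is Lipschitz in this norm, uniformly in $n$. Grönwall's inequality shows that, up to time $\min(T,T_0)$, the state of cell $i$ is Lipschitz in $g$ and the initial condition, with constant $Ce^{CT_0}$.

In this norm, the bounded set of initial data has covering numbers independent of $n$. It can therefore be split into $N_0$ classes, with $N_0$ independent of $n$ and $T$, on each of which the state of cell $i$ varies by at most $\epsilon/3$ up to that time.

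Predict by copying a training trajectory from the class of the test point. The error is at most $\epsilon$ on all of $[0,T]$. If the classes have probabilities $\pi_l$, the chance that no such trajectory is available is $\sum_l\pi_l(1-\pi_l)^N\le N_0/N$. A constant $N$ suffices. ∎

Theorem 4 and Proposition 3 together prove Theorem 2.
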